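# A PRIVATE ELLIPSOID METHOD FOR FEDERATED LEARNING WITH NONLINEAR CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning (FL) with local constraints, each client asks that the shared model lie in a set determined by its own data. Under client-level differential privacy some of these requests must be refused, and the question is how many. We propose an ellipsoid method in which the server sees only noisy sums of client messages. Suppose that the constraints on $\mathbb R^n$ are convex, Lipschitz and jointly feasible in a known ball, and that all clients participate. After $\widetilde O(n^2)$ rounds, the method returns an $(\varepsilon,\delta)$-private model that, with high probability, meets all but $\widetilde O(n^{3/2}/\varepsilon)$ constraints to tolerance $\alpha$. This count is independent of the number of clients, is logarithmic in $1/\alpha$, and needs no constraint qualification. We also show the following: (i) for convex Lipschitz losses, the suboptimality is at most $\alpha$ plus, up to logarithms, the optimal error of unconstrained private learning; (ii) for private linear programming, the best polynomial-time counts known to us improve from $n^2$ to $n^{3/2}$ with a margin, and from $n^4$ to $n^{5/2}$ for integer systems without one; and (iii) at high accuracy, the count is optimal up to a constant factor among polynomial-round noisy-sum protocols whose clients keep no state and use a worst-case separation oracle. For unrestricted polynomial-time algorithms, a gap of $\sqrt n$ remains.

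## 1 INTRODUCTION

Federated learning trains one model on data that stay with many clients. A recent line of work lets each client attach a condition to that model (He et al., 2024; Anonymous, 2027). The resulting problem is

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x)\\
\text{s.t.}\quad & h_i(x)\le 0,\quad i=1,\dots,m,\\
& h_0(x)\le 0,
\end{aligned}\tag{1}
$$

where client $i$ holds the convex functions $f_i$ and $h_i$, and the convex function $h_0$ is public.

**Motivation.** Our starting point is the penalty method AdaP-SCAFFOLD of Anonymous (2027). Its theory bounds an average smoothed violation without constraint qualifications. Its experiments also report the *feasible ratio*, the fraction of clients whose constraint holds. Its motivating example is a hospital that caps the loss on its own patients.

Such a constraint is itself sensitive. A model that is guaranteed to satisfy it reveals information about those patients. Hence, under client-level differential privacy (McMahan et al., 2018), the feasible ratio cannot always be one. We ask how close to one a federated method can bring it.

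**Background and gaps.** One can add noise to a penalty method. The rates of Bassily et al. (2014) for $\sum_i\max\{0,h_i\}$, with Markov's inequality, then bound the number of clients violated by more than $\alpha$ by $\widetilde O(\sqrt n/(\alpha\varepsilon))$. This is vacuous at high accuracy. The exponential mechanism (McSherry & Talwar, 2007) violates only $O(n\log(1/\alpha)/\varepsilon)$ constraints, but it uses a trusted curator and exponential time.

Efficient methods with logarithmic dependence on the accuracy were obtained for linear constraints by Kaplan et al. (2025) and improved by Ene et al. (2025). The latter violate about $n^2/\varepsilon$ constraints when the system has a margin, and about $n^4/\varepsilon$ in general.

**Contributions.** Let $L$ denote the logarithm of the inverse relative accuracy, and let $\mu$ be the Gaussian privacy parameter, of order $\varepsilon/\sqrt{\log(1/\delta)}$. The bounds in this paragraph take $\log L\le n$ and a constant failure probability.

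*(I) A private method for general convex constraints.* With full participation and exact local oracles, `FedEllipsoid` violates $O(n^{3/2}\sqrt L/\mu)$ constraints beyond the tolerance. The privacy term in its objective error is $\widetilde O(\sqrt n/(m\mu))$, as in the unconstrained case. Under Slater's condition, the remaining constraints hold exactly (Theorem 4.1 and Corollary 4.2).

*(II) A matching lower bound for stateless protocols.* Consider protocols in which each message is a function of the current reply of a separation oracle, and the server sees noisy sums. Against worst-case oracles and at high accuracy, they violate $\Omega(n^{3/2}\sqrt L/\mu)$ constraints. Message length and computation are unrestricted (Theorem 4.5).

*(III) Better private linear programming.* Specializing (I) lowers both exponents of Ene et al. (2025), even though the server never sees an individual constraint (Corollary 5.1).

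**Related work.** Constrained FL without privacy is also studied by Upadhyay et al. (2026) and Ebrahimi et al. (2026). Private FL over a shared manifold is studied by Pautrel et al. (2026). Allowing a private solver to violate a few constraints goes back to Hsu et al. (2014), and Kaplan et al. (2020) give inefficient algorithms with very weak dependence on the precision. Table 1 lists the closest bounds.

Several of our ingredients have precedents. The ellipsoid method and its combination with lattice rounding are classical (Grötschel et al., 1988). Rescaling by a second moment of constraint normals appears, without privacy, in Hoberg & Rothvoss (2017) and Dadush et al. (2020). Noisy second moments are used for private preconditioning by Kamath et al. (2019) and, in FL, by Koskela et al. (2026). Our final selection step evaluates candidates at different precisions, in the spirit of Li et al. (2018). Our lower bound adapts an idea from memory lower bounds (Marsden et al., 2022; Blanchard et al., 2023): useful cuts are revealed only at points near a hidden subspace.

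Table 1: Number of violated constraints, omitting logarithms of $n$ and $1/\delta$.

| Method | Constraints | Violated | Time polynomial in $m,n,L$ |
|---|---|---|---|
| Exponential mechanism | convex | $nL/\varepsilon$ | – |
| Noisy penalty method | convex, Lipschitz | $\sqrt n/(\alpha\varepsilon)$ | – |
| Kaplan et al. (2025) | linear, with margin | $n^5L^{3/2}/\varepsilon$ | ✓ |
| Ene et al. (2025) | linear, with margin | $n^2\sqrt L/\varepsilon$ | ✓ |
| `FedEllipsoid` (this work) | convex | $n^{3/2}\sqrt L/\varepsilon$ | ✓ |

## 2 ALGORITHM OUTLINE

We describe the method for constraint sets and return to functions in Corollary 4.2. Write $\mathbb B(x,\rho)$ for a closed Euclidean ball.

A *separation oracle* for a convex set $\mathcal X$ replies $0$ at a point $x\in\mathcal X$. At $x\notin\mathcal X$ it replies with a unit vector $a$ such that $\langle a,y-x\rangle\le0$ for all $y\in\mathcal X$. The choice of $a$ may depend on the owner's data, on earlier queries and on the oracle's own coins.

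**Assumption 2.1.** The following hold for public numbers $D,G,\rho>0$.

(i) Client $i$ has a separation oracle for a convex set $\mathcal X_i$. The server has one for a public convex set $\mathcal X_0\subseteq\mathbb B(0,D)$.

(ii) Each $f_i$ is convex, with subgradients of norm at most $G$ on $\mathbb B(0,D)$. Client $i$ can evaluate $f_i$ and a subgradient $\nabla f_i$.

(iii) There is an unknown point $x^\circ$ with $\mathbb B(x^\circ,\rho)\subseteq\bigcap_{i=0}^m\mathcal X_i$.

Part (iii) places no constraint qualification on equation 1. For Lipschitz constraints, the sets $\{h_i\le\alpha\}$ contain a ball around every feasible point.

**Definition 2.2.** A mechanism is *$\mu$-private* if, for any two inputs that differ in one client's data and every $a>1$, the Rényi divergence of order $a$ between its outputs is at most $a\mu^2/2$.

This is $(\mu^2/2)$-zero-concentrated differential privacy. We use the following facts from Bun & Steinke (2016).

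- Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-private.
- The squared parameters add under adaptive composition.
- Changing $t$ clients replaces $\mu$ by $t\mu$.
- For $\varepsilon\le1$ and $\delta\le1/e$, the choice $\mu=\varepsilon/(2\sqrt{\log(1/\delta)})$ gives $(\varepsilon,\delta)$-differential privacy.

Rescale so that $D=G=1$. Fix a failure probability $\beta\in(0,1/2]$ and a small absolute constant $c>0$, and set

$$
L=\log\frac{4D}{\rho},\quad \eta=\frac cn,\quad \lambda=\frac{\eta}{8n},\quad R=\Big\lceil\frac{3nL}{\eta}\Big\rceil,\quad \sigma=\frac{5\sqrt R}{\mu},\quad \ell=\log\frac{20nR}{\beta}.\tag{2}
$$

**Remark 2.3.** We assume $n\ge16\ell$. If this fails, append dummy coordinates that the functions and sets ignore, and intersect the extended $\mathcal X_0$ with $\mathbb B(0,D)$. Assumption 2.1 is preserved, and the dimension needed is $O(\bar n)$, where $\bar n\triangleq n+\log(L/\beta)$.

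Below, $\mathrm{Sum}(v_i)$ denotes $\sum_{i=1}^m v_i$ plus $\sigma$ times a fresh standard Gaussian element of the message space. Symmetric matrices carry the Frobenius inner product. The server receives only this noisy sum, as in secure aggregation (Bonawitz et al., 2017) with the noise added before release. Running times count real arithmetic operations, square roots and Gaussian samples.

**Algorithm 1** Private federated ellipsoid method (`FedEllipsoid`)

**input:** $x_1=0$, $P_1=I/16$, an empty candidate set $\mathcal C$, and the parameters in equation 2.

**for** $r=1,\dots,R$ **do**

1. The server factors $P_r^{-1}=B_rB_r^\top$ and broadcasts $(x_r,B_r)$. Each party $i\in\{0,\dots,m\}$ obtains its oracle reply $a_i$ at $x_r$. It sets $u_i=B_r^\top a_i/\|B_r^\top a_i\|$, or $u_i=0$ if $a_i=0$.
2. *Global round.* If $x_r\notin\mathcal X_0$, set $g_r=u_0$ and $M_r=u_0u_0^\top$, and go to step 5. Otherwise compute $\hat V=\mathrm{Sum}(\|u_i\|^2)$.
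3. *Local round.* If $\hat V\ge2\sigma\sqrt n$, set $g_r=\mathrm{Sum}(u_i)/\hat V$ and $M_r=\mathrm{Sum}(u_iu_i^\top)/\hat V$.
4. *Objective round.* If $\hat V<2\sigma\sqrt n$, add $r$ to $\mathcal C$. Client $i$ forms $w_i=B_r^\top\nabla f_i(x_r)/\max\{32,\|B_r^\top\nabla f_i(x_r)\|\}$. Compute two independent copies $\hat w,\hat w'$ of $\mathrm{Sum}(w_i)$. Set $g_r=5\hat w'/\|\hat w\|$ and $M_r=\hat w\hat w^\top/\|\hat w\|^2$.
5. Obtain $(x_{r+1},P_{r+1})$ from $(x_r,B_r,g_r,M_r)$ by Definition 3.1.

**end for**

**selection:** Draw a uniform permutation $\pi$ of $\{1,\dots,R\}$. For $r\in\mathcal C$, release
$$F_r=\sum_{i=1}^m\big(f_i(x_r)-f_i(0)\big)+N\big(0,\,8\ell\pi(r)/\mu^2\big).$$

**output:** The point $\hat x=x_r$, $r\in\mathcal C$, that minimizes $F_r+4\ell\sqrt{\pi(r)}/\mu$. If $\mathcal C$ is empty, output $0$.

A point becomes a candidate when the noisy count says that few clients reject it. When many clients reject it, the server aggregates the first and second moments of their cuts.

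## 3 AVERAGED ELLIPSOIDAL CUTS

The classical ellipsoid update uses one cut, which would expose the client who supplied it. Averaging the cuts does not suffice, because the two sides of a thin slab cancel. Their outer products do not cancel. We therefore use an update that is, to first order, linear in the pair $(u,uu^\top)$.

**Definition 3.1.** Given a center $x$, a matrix $P=(BB^\top)^{-1}$, a vector $g$ and a symmetric matrix $M$, put

$$
\tilde x=x-\eta Bg,\qquad \tilde P=B^{-\top}(I+\eta M)^2B^{-1},
$$
$$
P^+=(1-\lambda)\tilde P+\frac{\lambda}{16}I,\qquad x^+=(1-\lambda)(P^+)^{-1}\tilde P\tilde x.
$$

For a point $y$ and a unit vector $e$, define $q(y)=(y-x)^\top P(y-x)$ and $p(e)=e^\top P^{-1}e/256$. Define $q^+$ and $p^+$ from $(x^+,P^+)$ in the same way.

The current ellipsoid is $\{q\le1\}$, and $p$ measures its squared width. Mixing with the initial ball replaces the usual inflation step, and it keeps the widths bounded.

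**Proposition 3.2 (One update).** There is an absolute constant $C_0$ for which the following hold whenever $\eta\le1/100$, $\|g\|\le30$ and $\|M\|\le3$ in operator norm.

(i) [Containment] If $\|y\|\le1$ and $z=B^{-1}(y-x)$ has $\|z\|\le1$, then
$$q^+(y)\le(1-\lambda)\big[q(y)+2\eta(\langle g,z\rangle+z^\top Mz)\big]+C_0\eta^2+\lambda/16.$$

(ii) [Width] If $\|e\|=1$ and $z=B^\top e/16$ has $\|z\|\le1$, then
$$p^+(e)\le(1-\lambda)\big[p(e)-2\eta z^\top Mz\big]+C_0\eta^2+\lambda/16.$$

(iii) [Volume] $\log\det P^+\ge\log\det P+2\eta\operatorname{tr}M-18n\eta^2-2n\lambda$.

If $y$ is feasible and lies in the ellipsoid, every cut satisfies $-1\le\langle u_i,z\rangle\le0$. Therefore

$$
\langle u_i,z\rangle+z^\top u_iu_i^\top z\le0,\qquad\text{and}\qquad \operatorname{tr}(u_iu_i^\top)=1\ \text{ if } u_i\neq0.\tag{3}
$$

Both relations survive averaging. An averaged cut thus keeps feasible points and reduces the volume at the classical rate, however much the normals cancel.

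## 4 MAIN GUARANTEES

We state the results here and prove them in Appendix A.

**Technical challenges.** Privacy over $R\approx n^2L$ rounds forces noise of scale $\sigma\approx n\sqrt L/\mu$. The Euclidean norm of the vector noise and the operator norm of the matrix noise are both about $\sigma\sqrt n$. We want to proceed as soon as that many clients object, so the noise is as large as the signal and a single noisy cut need not be valid. We instead show that the noise enters Proposition 3.2 through martingales, which the mixing step discounts.

A second difficulty is the choice of output. Evaluating all candidates equally accurately would lose a factor $\sqrt n$ in the objective error. We show that good candidates are either numerous or very good, so random precisions find one.

**Theorem 4.1 (Convex constraint sets).** Let Assumption 2.1 hold. Algorithm 1 uses $O(\bar n^2L)$ rounds and time polynomial in $m,\bar n,L$. For an absolute constant $C$, define

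$$
k\triangleq\frac{C\,\bar n^{3/2}\sqrt L}{\mu},\qquad \mathcal E\triangleq\frac{C\,GD\sqrt{\bar nL}\,\log^2(\bar nL/\beta)}{m\mu}.
$$

(i) [Privacy] The server's entire transcript is $\mu$-private. This does not require Assumption 2.1(iii).

With probability at least $1-\beta$, the following also hold.

(ii) [Infeasibility] The output $\hat x$ lies in $\mathcal X_0$ and in all but at most $k$ of the sets $\mathcal X_1,\dots,\mathcal X_m$.

(iii) [Suboptimality] $f(\hat x)\le f(x^\circ)+G\rho+\mathcal E$.

**Corollary 4.2 (Functional constraints).** Suppose that all functions in equation 1 are convex, with subgradients of norm at most $G$ on $\mathbb B(0,2D)$. Suppose that an optimal solution, of value $f^*$, lies in $\mathbb B(0,D)$. Let $0<\alpha\le GD$. In each case below, Algorithm 1 is $\mu$-private and succeeds with probability at least $1-\beta$, with $k$ and $\mathcal E$ as above up to constants.

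(i) [Without constraint qualifications] Take $L=\log(8GD/\alpha)$. Then $h_0(\hat x)\le\alpha$, all but $k$ clients have $h_i(\hat x)\le\alpha$, and $f(\hat x)\le f^*+\alpha+\mathcal E$.

(ii) [Under Slater's condition] Suppose that some $\tilde x\in\mathbb B(0,D)$ has $h_i(\tilde x)\le-\gamma$ for $i=0,\dots,m$, where $\gamma\in(0,GD]$ is public. Take $L=\log(16G^2D^2/(\alpha\gamma))$. Then $h_0(\hat x)\le0$, all but $k$ clients have $h_i(\hat x)\le0$, and $f(\hat x)\le f^*+2\alpha+\mathcal E$.

**Remark 4.3.** In case (ii), the feasible ratio is at least $1-k/m$. Even without private constraints, $(\varepsilon,\delta)$-private minimization with $\delta=o(1/m)$ has worst-case error $\Omega(GD\min\{1,\sqrt n/(m\varepsilon)\})$ (Bassily et al., 2014). The constraints therefore add only logarithmic factors to the privacy cost in the objective.

We next show that the count $k$ is optimal for protocols of the same kind. The lower bound concerns feasibility alone, so $f=0$.

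**Definition 4.4.** A *stateless protocol* with budget $\mu$ runs for at most $Q$ rounds and then outputs a point. In round $r$, the server uses its coins and earlier observations to choose a point $x_r$ and measurable maps $\phi_{r,i}$ into a Euclidean space of any dimension, with $\|\phi_{r,i}(\cdot)\|\le b_{r,i}$. It observes
$$\sum_{i=1}^m\phi_{r,i}(a_{r,i})+N(0,I),$$
where $a_{r,i}$ is the reply of client $i$'s oracle at $x_r$. On every run, $\sum_rb_{r,i}^2\le\mu^2$ for each $i$.

The model allows adaptive client selection, clipping, preconditioning and noise schedules.

**Theorem 4.5 (Lower bound for stateless protocols).** There are absolute constants $c_1,C_1>0$ such that the following holds. Let $n\ge C_1$, $\mu\le1$ and $\rho\le(nQ)^{-C_1}$. For every stateless protocol there are sets and separation oracles, satisfying Assumption 2.1 with $D=2$, on which the output violates at least
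$$\min\Big\{m,\ \Big\lfloor c_1n^{3/2}\sqrt{\log(1/\rho)}\,/\mu\Big\rfloor\Big\}$$
constraints with probability at least $1/2$.

**Remark 4.6.** For $f=0$, Algorithm 1 is a stateless protocol: each client sends $(\|u_i\|^2,u_i,u_iu_i^\top)/\sigma$, and the server returns the first candidate. Suppose that $L$ lies between a sufficiently large multiple of $\log n$ and $e^n$. Then the optimal count for stateless protocols with polynomially many rounds is
$$\Theta\big(\min\{m,\ n^{3/2}\sqrt L/\mu\}\big).$$
The hard sets are fixed in advance, but their oracles choose among valid cuts using earlier queries. The theorem does not cover clients that store earlier replies or use more than a separation oracle.

Outside this model we have a weaker bound, obtained by a standard packing argument.

**Proposition 4.7 (Arbitrary mechanisms).** Let $\mu\le1$ and $\rho\le1/(48n)$. If $m\ge n\sqrt{\log(1/\rho)}/\mu$, then every $\mu$-private mechanism violates $\Omega(n\sqrt{\log(1/\rho)}/\mu)$ constraints in expectation on some instance of Assumption 2.1 with $D=2$.

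## 5 CONSEQUENCES FOR LINEAR PROGRAMMING

Let each client hold one linear inequality, and let $\varepsilon\le1$ and $\delta\le1/e$.

**Corollary 5.1.** In each case below there is a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm. With probability at least $1-\beta$, it satisfies all but $O(\bar n^{3/2}\sqrt{L\log(1/\delta)}/\varepsilon)$ of the inequalities exactly.

(i) [Positive margin] The inequalities are $\langle a_i,x\rangle>0$ with $\|a_i\|=1$, and some unit vector satisfies all of them with a public margin $\rho_0$. Here $L=\log(16/\rho_0)$.

(ii) [No margin] The inequalities $\langle a_i,x\rangle\le b_i$ are jointly feasible, and their coefficients are integers of absolute value at most $U$. Here $L=O(n^2+n\log U)$.

Up to logarithms of $n$, $1/\delta$, $1/\beta$ and $L$, these counts are
$$\frac{n^{3/2}\sqrt{\log(1/\rho_0)}}{\varepsilon}\qquad\text{and}\qquad\frac{n^{5/2}+n^2\sqrt{\log U}}{\varepsilon}.$$
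The corresponding bounds of Ene et al. (2025) are $n^2\sqrt{\log(1/\rho_0)}/\varepsilon$ and $n^4\sqrt{\log(nU)}/\varepsilon$.

## 6 CONCLUSION

A server that sees only noisy sums can satisfy all but $\widetilde O(n^{3/2}/\varepsilon)$ private convex constraints to high accuracy, while keeping the unconstrained private error rate up to logarithms. This count is optimal for stateless protocols with worst-case separation oracles.

We have not determined whether some other polynomial-time algorithm reaches the count $\widetilde O(n/\varepsilon)$ of the exponential mechanism. Our method also needs full participation, exact local oracles and messages of length $O(n^2)$, and its constants are not tuned for practice.

## A TECHNICAL APPENDICES

### A.1 Proof of Proposition 3.2

(i) The function $y\mapsto(1-\lambda)(y-\tilde x)^\top\tilde P(y-\tilde x)+\lambda\|y\|^2/16$ is a nonnegative quadratic with Hessian $2P^+$ and minimizer $x^+$. It therefore dominates $q^+$. Moreover,
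$$(y-\tilde x)^\top\tilde P(y-\tilde x)=\|(I+\eta M)(z+\eta g)\|^2\le\|z\|^2+2\eta(\langle g,z\rangle+z^\top Mz)+C_0\eta^2,$$
because $z$, $g$ and $M$ are bounded by absolute constants. Finally, $\|z\|^2=q(y)$.

(ii) The inequality between harmonic and arithmetic means, applied in an eigenbasis of $\tilde P$, gives $(P^+)^{-1}\preceq(1-\lambda)\tilde P^{-1}+16\lambda I$. Also,
$$e^\top\tilde P^{-1}e/256=\|(I+\eta M)^{-1}z\|^2\le\|z\|^2-2\eta z^\top Mz+C_0\eta^2,$$
and $\|z\|^2=p(e)$.

(iii) Since $P^+\succeq(1-\lambda)\tilde P$,
$$\log\det P^+\ge\log\det P+n\log(1-\lambda)+2\log\det(I+\eta M).$$
Now use $\log(1-\lambda)\ge-2\lambda$, the bound $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $\|M\|_F^2\le9n$. □

### A.2 Proof of Theorem 4.1

We work with $D=G=1$ and $n\ge16\ell$. Fix $c\le\min\{10^{-6},1/(128C_0)\}$. Then $\eta^2=8c\lambda$, so $C_0\eta^2\le\lambda/16$. Each round takes $O(mn^2+n^3)$ operations besides the oracle calls.

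**Step 1: privacy.** A round releases at most three noisy sums. Every summand has norm at most one, so each sum has sensitivity at most two. The loop therefore contributes at most $12R/\sigma^2\le\mu^2/2$ to the squared privacy parameter.

Candidates lie in the unit ball, so $|f_i(x_r)-f_i(0)|\le1$. Given $\pi$, the selection contributes at most $\sum_{j\le R}4\mu^2/(8\ell j)\le\mu^2/2$, since $1+\log R\le\ell$. This proves (i).

**Step 2: bounds on the noise.** Let $\mathcal Y=\{x^\circ\pm\rho e_j:j\le n\}$, where $e_j$ are the coordinate vectors. These $2n$ points lie in every $\mathcal X_i$. Put $z_r(y)=B_r^{-1}(y-x_r)$.

In a given round, let $V$ be the number of rejecting clients and let $w=\sum_iw_i$. Write
$$\hat V=V+\sigma\xi_0,\qquad \hat w=w+\sigma\xi'.$$
Let $\xi$ be the standard noise in $\mathrm{Sum}(u_i)$ or in $\hat w'$, and let $W$ be the standard noise in $\mathrm{Sum}(u_iu_i^\top)$. Let $\mathcal G$ be the event that, in every round in which these variables occur,

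$$|\xi_0|\le\sqrt{2\ell},\qquad\|\xi\|\le2\sqrt n,\qquad\|W\|\le3\sqrt n,\qquad\|\xi'\|^2\ge n/2,$$
$$|\langle\xi',v\rangle|\le\sqrt{2\ell}\,\|v\|\quad\text{for }v=w\text{ and for }v=z_r(y),\ y\in\mathcal Y.$$

The vectors $v$ are determined before $\xi'$ is drawn, and $W$ is the symmetric part of a standard Gaussian matrix. By the usual Gaussian tail bounds, the first four conditions fail with probabilities at most $2e^{-\ell}$, $e^{-n/2}$, $e^{-n/2}$ and $e^{-n/16}$. Hence $\Pr(\mathcal G^c)\le(4n+7)Re^{-\ell}$.

Let $\mathcal F_r$ contain everything drawn before the pair $(\xi,W)$ of round $r$, including that round's $\xi_0$ and $\xi'$. Then
$$g_r=\bar g_r+s_r\xi,\qquad M_r=\bar M_r+s_r'W,$$
where $\bar g_r,\bar M_r,s_r,s_r'$ are $\mathcal F_r$-measurable and $\bar M_r\succeq0$. We consider the three types of round.

- In a global round, $s_r=s_r'=0$.
- In a local round, $s_r=s_r'=\sigma/\hat V\le1/(2\sqrt n)$. On $\mathcal G$ we have $3/4\le V/\hat V\le5/4$.
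- In an objective round, put $\nu=\|\hat w\|$. Then $\bar g_r=5w/\nu$, $s_r=5\sigma/\nu$ and $s_r'=0$. On $\mathcal G$,

$$\nu^2\ge\|w\|^2-2\sigma\sqrt{2\ell}\,\|w\|+\frac{\sigma^2n}2\ge\frac{\|w\|^2}{2}-4\sigma^2\ell+\frac{\sigma^2n}{2}\ge\frac{\|w\|^2+\sigma^2n}{4}.\tag{4}$$

Thus, on $\mathcal G$, every round satisfies

$$\|g_r\|\le30,\quad\|M_r\|\le3,\quad\operatorname{tr}\bar M_r\ge\frac34,\quad s_r\le\frac{10}{\sqrt n},\quad s_r'\le\frac1{2\sqrt n}.\tag{5}$$

**Step 3: the drift.** Define
$$\epsilon_0=\frac{32\sigma}{m\sqrt n},\qquad t=f(x^\circ)+\rho+8\ell\epsilon_0.$$
Put $\Gamma_r=(t-f(x_r))_+/\epsilon_0$ for $r\in\mathcal C$, and $\Gamma_r=0$ otherwise.

Suppose that $\mathcal G$ holds, that $\|B_r\|\le32$, and that $z=z_r(y)$ has $\|z\|\le1$ for a point $y\in\mathcal Y$. We claim that

$$\langle\bar g_r,z\rangle+z^\top\bar M_rz\le18\Gamma_r/n.\tag{6}$$

In global and local rounds, the left side is nonpositive by equation 3.

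In an objective round, let $\zeta=\langle w,z\rangle/\nu$. By equation 4, $|\zeta|\le2$ and $\nu\ge\sigma\sqrt n/2$. Hence
$$z^\top\bar M_rz\le2\zeta^2+\frac{4\sigma^2\ell}{\nu^2}\le4|\zeta|+\frac{8\sigma\ell}{\sqrt n\,\nu}.$$
For $b\ge0$ we have $5\zeta+4|\zeta|+b\le9(\zeta+b)_+$. The left side of equation 6 is therefore at most
$$\frac9\nu\Big(\langle w,z\rangle+\frac{8\sigma\ell}{\sqrt n}\Big)_+.$$
Since $\|B_r\|\le32$, we have $w_i=B_r^\top\nabla f_i(x_r)/32$. Convexity and $f(y)\le f(x^\circ)+\rho$ then give
$$\langle w,z\rangle\le\frac m{32}\big(f(y)-f(x_r)\big)\le\frac{\sigma}{\sqrt n}\cdot\frac{f(x^\circ)+\rho-f(x_r)}{\epsilon_0}.$$
The bound becomes $9\sigma\Gamma_r/(\nu\sqrt n)\le18\Gamma_r/n$, as claimed.

**Step 4: the martingales.** Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^n$ points. For $y\in\mathcal Y$ and $z=z_r(y)$, define
$$Z_r=2(1-\lambda)\eta\big(s_r\langle\xi,z\rangle+s_r'z^\top Wz\big).$$
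For $e\in\mathcal N$ and $z=B_r^\top e/16$, define instead
$$Z_r=-2(1-\lambda)\eta s_r'z^\top Wz.$$
In either case, redefine $Z_r=0$ on the $\mathcal F_r$-measurable event that $\|z\|>1$ or $s_r>10/\sqrt n$.

Given $\mathcal F_r$, the variable $Z_r$ is a centered Gaussian of variance at most $404\eta^2/n$. Iterating the conditional moment generating functions shows that $\sum_{j\le r}(1-\lambda)^{r-j}Z_j$ is sub-Gaussian, with variance proxy at most
$$\frac{404\eta^2}{n\lambda}=\frac{3232c}{n}.$$
It exceeds $1/4$ with probability at most $e^{-4n}$.

Similarly, $s_r'\operatorname{tr}W$ has conditional variance at most $1/4$. Its sum over all rounds is below $-R/16$ with probability at most $e^{-R/128}$.

Let $\mathcal G'$ be the event that none of these deviations occurs, for any round and any element of $\mathcal Y$ or $\mathcal N$. Then
$$\Pr(\mathcal G'^c)\le R(5^n+2n)e^{-4n}+e^{-R/128}\le2Re^{-\ell}.$$

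**Step 5: good candidates exist.** We show that, on $\mathcal G\cap\mathcal G'$,

$$\sum_{r=1}^R\Gamma_r>\frac{n}{72\eta}\ge\frac{R}{288L}.\tag{7}$$

The second inequality follows from $R\le4nL/\eta$. Suppose that the first fails. We prove by induction that $q_r(y)\le1$ for $y\in\mathcal Y$ and $p_r(e)\le1$ for $e\in\mathcal N$, for all $r\le R+1$. At $r=1$, all these quantities are at most $1/16$.

Assume the claim through round $r$. The net bound gives $\|B_j\|\le32$ for $j\le r$. Proposition 3.2 and equations 5 and 6 yield, for $j\le r$,
$$q_{j+1}(y)\le(1-\lambda)q_j(y)+\frac\lambda8+Z_j+\frac{36\eta}n\Gamma_j,\qquad p_{j+1}(e)\le(1-\lambda)p_j(e)+\frac\lambda8+Z_j,$$
each with its own sequence $Z_j$. Unrolling bounds both quantities at time $r+1$ by $1/8+1/4+1/2<1$. This completes the induction.

Averaging $q_{R+1}$ over the two points $x^\circ\pm\rho e_j$ gives $\rho^2(P_{R+1})_{jj}\le1$. By Hadamard's inequality,
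$$\log\det P_{R+1}-\log\det P_1\le2n\log(4/\rho)=2nL.$$
On the other hand, Proposition 3.2(iii) bounds the same difference from below by
$$2\eta\Big(\frac{3R}4-\frac R{16}\Big)-18c\eta R-\frac{\eta R}4\ge\eta R\ge3nL.$$
This contradiction proves equation 7.

In particular, $\mathcal C$ is nonempty. Every candidate lies in $\mathcal X_0$, and on $\mathcal G$ it has
$$V<2\sigma\sqrt n+\sigma\sqrt{2\ell}\le\frac{15\sqrt{nR}}{\mu}=O\Big(\frac{n^{3/2}\sqrt L}{\mu}\Big).$$
This proves (ii).

**Step 6: selection.** Condition on a run of the loop that satisfies equation 7. Put $k_r=\lceil288L\ell\,\Gamma_r\rceil$, so that $\sum_rk_r\ge\ell R$.

Reveal the values $\pi(r)$ in order of nonincreasing $k_r$. If no earlier index $j$ had $\pi(j)\le k_j$, then no value up to $k_r$ has been used. Hence $\pi(r)\le k_r$ has conditional probability at least $\min\{1,k_r/R\}$. It follows that, with probability at least $1-e^{-\ell}$, some $r$ has $\pi(r)\le k_r$. This $r$ has $\Gamma_r>0$, so $f(x_r)=t-\epsilon_0\Gamma_r$.

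With probability at least $1-2Re^{-\ell}$, the noise in every $F_j$ is at most $4\ell\sqrt{\pi(j)}/\mu$ in absolute value. The output rule then gives
$$f(\hat x)\le f(x_r)+\frac{8\ell\sqrt{\pi(r)}}{m\mu}\le t-\epsilon_0\Gamma_r+\frac{8\ell}{m\mu}\Big(1+\sqrt{288L\ell\,\Gamma_r}\Big).$$
By equation 2 and $\ell\le n$, we have $\epsilon_0=160\sqrt{R/n}/(m\mu)\ge\sqrt{288L\ell}/(m\mu)$. Therefore
$$f(\hat x)\le t+\epsilon_0\big(8\ell+8\ell\sqrt{\Gamma_r}-\Gamma_r\big)\le t+\epsilon_0(8\ell+16\ell^2)\le f(x^\circ)+\rho+32\ell^2\epsilon_0.$$
Since $\epsilon_0=O(\sqrt{nL}/(m\mu))$, this proves (iii). The total failure probability is at most $(4n+12)Re^{-\ell}\le\beta$. □

### A.3 Proofs of Corollaries 4.2 and 5.1

*Corollary 4.2.* A normalized subgradient separates a point from a nonempty sublevel set that does not contain it. We apply Theorem 4.1 with outer radius $2D$, intersecting the public set with $\mathbb B(0,2D)$. Let $x^*\in\mathbb B(0,D)$ be optimal.

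For (i), take $\mathcal X_i=\{h_i\le\alpha\}$, $x^\circ=x^*$ and $\rho=\alpha/G$.

For (ii), take $\mathcal X_i=\{h_i\le0\}$. Put $\vartheta=\alpha/(2GD)$, $x^\circ=(1-\vartheta)x^*+\vartheta\tilde x$ and $\rho=\vartheta\gamma/G$. Then $h_i(x^\circ)\le-G\rho$, so the required ball is feasible. Also $f(x^\circ)+G\rho\le f^*+3\alpha/2$. □

*Corollary 5.1.* Take $f=0$ and $\mu=\varepsilon/(2\sqrt{\log(1/\delta)})$.

For (i), use $\mathcal X_i=\{x:\langle a_i,x\rangle\ge\rho_0/2\}$, $\mathcal X_0=\mathbb B(0,2)$ and $\rho=\rho_0/2$.

For (ii), we use simultaneous Diophantine approximation (Lenstra et al., 1982, Proposition 1.39). Given $x\in\mathbb Q^n$ and a rational $\kappa\in(0,1)$, it finds in polynomial time $v\in\mathbb Z^n$ and an integer $s$ with
$$\|sx-v\|_\infty\le\kappa,\qquad1\le s\le S\triangleq2^{n(n+1)/4}\kappa^{-n}.$$
Set $\kappa=1/(4nU)$, $\alpha=1/(4S)$ and $\rho=\alpha/(nU)$.

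By Cramer's rule, the system has a solution with coordinates at most $(nU)^n$ in absolute value. The sets $\mathcal X_i=\{x:\langle a_i,x\rangle\le b_i+\alpha\}$ contain the ball of radius $\rho$ around it. Apply Theorem 4.1 with $D=n(nU)^n+1$, so that $L=O(n^2+n\log U)$.

Round the output to a rational point $x$ within distance $\rho$, and compute $(v,s)$. Every client that accepted the output has
$$\langle a_i,v\rangle-b_is\le2\alpha s+nU\kappa\le3/4.$$
The left side is an integer, so it is nonpositive. Thus $v/s$ satisfies that inequality exactly. The rounding uses only the private output, so privacy is preserved. □

### A.4 Proof of Theorem 4.5

We use the following consequence of the data processing inequality. For probability measures $\mathbb P,\mathbb P_0$ and an event $\mathcal A$ with $\mathbb P_0(\mathcal A)\le b<1$,

$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{\log(1/b)}.\tag{8}$$

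Surplus clients can be given the set $\mathbb R^n$, in which case the server knows their messages. We may therefore assume $m\le c_1n^{3/2}\sqrt{\log(1/\rho)}/\mu$, and show that all $m$ clients reject the output.

**The instance.** Put
$$d=\lfloor n/2\rfloor,\qquad N=\lfloor n/8\rfloor,\qquad\theta=n^{-2},\qquad\tau=2\rho\sqrt n.$$
Draw $x^\circ$ uniformly from the unit sphere. Given $x^\circ$, draw independent standard Gaussian vectors $A_1,\dots,A_d$ in $(x^\circ)^\perp$, called *rows*. Every client has the set $\mathcal X=\mathbb B(x^\circ,\rho)$, and $\mathcal X_0=\mathbb B(0,2)$. A point $x$ *fits* row $j$ if $|\langle A_j,x\rangle|\le\tau$.

The oracles maintain a subspace $Y$, initially $\{0\}$, and process a query $x$ as follows.

1. If $\operatorname{dist}(x,Y)>\theta$ and $x$ fits at least $d/2$ rows, replace $Y$ by $\operatorname{span}(Y,x)$. Call this an *advance*.
2. If now $\operatorname{dist}(x,Y)\le\theta$, take an orthonormal basis of $Y^\perp$ that depends only on $Y$. All clients reply with the signed basis vector $v$ that minimizes $\langle v,x^\circ\rangle$.
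3. Otherwise, more than $d/2$ rows are not fitted. Each client independently draws uniform row indices until it finds such a row $j$. It replies $\operatorname{sign}(\langle A_j,x\rangle)A_j/\|A_j\|$.

Treat the output as query $Q+1$. The *ideal process* follows these rules and stops at the $N$th advance or after the output, whichever comes first. Let $Y_{\rm end}$ be its final subspace.

Suppose that $\max_j\|A_j\|\le2\sqrt n$ and $\operatorname{dist}(x^\circ,Y)\ge1/n$. Then every reply strictly separates $x$ from $\mathcal X$. Indeed, for $y\in\mathcal X$, rule 2 gives
$$\langle v,y-x\rangle\le-n^{-3/2}+\rho+\theta<0,$$
and rule 3 gives $|\langle A_j,y\rangle|\le\tau<|\langle A_j,x\rangle|$.

The actual oracles follow the ideal process until it stops or one of these two conditions fails. From then on they give arbitrary correct replies. The output can thus lie in $\mathcal X$ only if one of three events occurs in the ideal process:

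- $\mathcal B_1$: some row has norm greater than $2\sqrt n$.
- $\mathcal B_2$: $\operatorname{dist}(x^\circ,Y_{\rm end})<1/n$.
- $\mathcal B_3$: there are $N$ advances and $\operatorname{dist}(x^\circ,Y_{\rm end})\ge1/n$.

The first has probability at most $de^{-n/2}$.

**Few advances do not locate $x^\circ$.** Condition on the rows, all coins and all noise. By rotation invariance, $x^\circ$ is uniform on the unit sphere of $E=\{A_1,\dots,A_d\}^\perp$.

The ideal process depends on $x^\circ$ only through the choice of $v$ for each value of $Y$. There are at most $N$ such choices, each with at most $2n$ options. Hence $Y_{\rm end}$ belongs to a fixed list of at most $(2n)^N$ subspaces of dimension at most $N$.

For each $Y$ on this list, $E\cap Y^\perp$ contains a subspace of dimension $k'=n-d-N\ge3n/8$. If $\operatorname{dist}(x^\circ,Y)<1/n$, then the projection of $x^\circ$ on that subspace has norm below $1/n$.

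For a uniform unit vector in dimension $n'$ and $b<1$, the squared projection on a fixed $k'$-dimensional subspace is at most $bk'/n'$ with probability at most $(eb)^{k'/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2). Consequently,
$$\Pr(\mathcal B_2)\le(2n)^{n/8}(3/n)^{3n/8},$$
which tends to zero as $n$ grows.

**Many advances reveal too much about a row.** Let $\mathcal A_j$ be the event that $\mathcal B_3$ holds and row $j$ is fitted by at least $N/4$ of the advance points. Each advance point fits at least half of the rows. So, on $\mathcal B_3$, at least a third of the events $\mathcal A_j$ occur, and
$$\Pr(\mathcal B_3)\le3\max_j\Pr(\mathcal A_j).$$

Fix $j$, and condition on $x^\circ$ and on all other rows. In every round, give each client an infinite sequence of uniform row indices. Under rule 3, call a client *exposed* if $j$ appears in its sequence before any unfitted row other than $j$. Given the past, exposures are independent, and each has probability at most $2/d$. Neither the set of exposed clients nor the replies of the other clients depend on $A_j$.

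Let $\mathbb P$ be the joint law of $A_j$, the server's coins, the index sequences and the observations in the ideal process. Let $\mathbb P_0$ be the corresponding law when the messages of exposed clients are replaced by zero. The observations are Gaussian with identity covariance, so the chain rule gives

$$
\begin{aligned}
\mathrm{KL}(\mathbb P\|\mathbb P_0)&\le\frac12\,\mathbb E\sum_r\Big(\sum_{i\text{ exposed}}b_{r,i}\Big)^2\\
&\le\frac12\,\mathbb E\sum_r\Big[\frac4{d^2}\Big(\sum_ib_{r,i}\Big)^2+\frac2d\sum_ib_{r,i}^2\Big]\le\frac{2m^2\mu^2}{d^2}+\frac{m\mu^2}{d}.
\end{aligned}\tag{9}
$$

The last step uses the Cauchy–Schwarz inequality and the budgets.

We now bound $\mathbb P_0(\mathcal A_j)$. Fix the coins, the index sequences and the noise. Under $\mathbb P_0$, the queries then depend on $A_j$ only through the times of the advances. There are therefore at most $(Q+1)^N$ possible lists $y_1,\dots,y_N$ of advance points.

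Fix a list compatible with $\mathcal B_3$, and a subset $J$ of $s=\lceil N/4\rceil$ of its indices. Each point is more than $\theta$ away from the span of its predecessors, and $x^\circ$ is at least $1/n$ away from the span of all of them. Hence the parallelepiped spanned by $(y_l)_{l\in J}$ and $x^\circ$ has volume at least $\theta^s/n$. Since $\|x^\circ\|=1$, the projections of these $y_l$ on $(x^\circ)^\perp$ span the same volume.

The Gaussian vector $(\langle A_j,y_l\rangle)_{l\in J}$ thus has density at most $n(2\pi)^{-s/2}\theta^{-s}$. It lies in $[-\tau,\tau]^s$ with probability at most $n(\tau/\theta)^s$. A union bound over lists and subsets gives

$$\mathbb P_0(\mathcal A_j)\le n(2Q+2)^N\big(2\rho n^{5/2}\big)^{N/4}\le\rho^{N/8},\tag{10}$$

where the last step uses $\rho\le(nQ)^{-C_1}$ with $C_1$ large.

Combining equations 8, 9 and 10,
$$\Pr(\mathcal B_3)\le\frac{24}{N\log(1/\rho)}\Big(\frac{2m^2\mu^2}{d^2}+\frac{m\mu^2}d+\log2\Big).$$
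By the bound on $m$ and $\mu\le1$, the right side is $O(c_1^2+n^{-1/2})$. For small $c_1$ and large $C_1$, the events $\mathcal B_1,\mathcal B_2,\mathcal B_3$ have total probability at most $1/2$. The same bound then holds for some fixed choice of $x^\circ$ and the rows. □

### A.5 Proof of Proposition 4.7

Put $J=\lfloor1/(3\rho\sqrt n)\rfloor\ge16$ and $t=\lfloor\sqrt{(\log J)/2}\,/\mu\rfloor\ge1$. Draw the coordinates of $x^\circ$ independently and uniformly from $\{3\rho,6\rho,\dots,3J\rho\}$, so that $\|x^\circ\|\le1$. For each coordinate $j$, let $t$ clients require $|x_j-x_j^\circ|\le\rho$. All remaining clients accept every point.

Fix $j$, and replace its $t$ clients by clients that accept every point. The output is then independent of $x_j^\circ$, so it satisfies the $j$th constraint with probability at most $1/J$. By group privacy, the Kullback–Leibler divergence between the original and modified experiments is at most $t^2\mu^2/2\le(\log J)/4$.

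By equation 8, the original output satisfies the $j$th constraint with probability at most $1/2$. The expected number of violated constraints is therefore at least $nt/2$, and this holds for some fixed $x^\circ$. Finally, $\rho\le1/(48n)$ gives $\log J=\Omega(\log(1/\rho))$. □
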